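# The Worst-Case Error of Horner's Algorithm under Stochastic Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic rounding (SR) lowers the error bounds of many algorithms from $O(nu)$ to $O(\sqrt n\,u)$, where $u$ is the unit roundoff. For Horner's evaluation of a polynomial of degree $n$, this was proved by El Arar, Sohier, de Oliveira Castro and Petit, and later bounds have kept the same order.

We determine the true worst case for this algorithm. First, in a binary format with $E$ normal exponents, we prove an explicit bound of order $\min\{\sqrt n\,u,\sqrt{Eu}\}$ in the absence of overflow. This bound allows gradual underflow, and it stops growing with the degree. Second, we show that this order is optimal and we find the constants. For $nu\ll1$, the earlier bound is halved, and no smaller constant is possible. Over all degrees, the worst-case error quantiles are asymptotically those of a Gaussian variable of variance $\frac{1-\ln2}{2}Eu$.

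**Keywords.** Stochastic rounding, Horner's algorithm, Exponent range, Martingales, Optimal error bounds.

## 1. INTRODUCTION

Stochastic rounding replaces a real number by one of its two floating-point neighbours, chosen at random so that the mean is preserved. Several processors now support it, and it is used in machine learning and low-precision simulation [5]. Its errors tend to cancel, which gives bounds in $O(\sqrt n\,u)$ for sums and inner products [6, 7, 9].

El Arar, Sohier, de Oliveira Castro and Petit [1] obtained such a bound for polynomial evaluation. Let $P(x)=\sum_{i=0}^na_ix^i$, let $\widehat P(x)$ be the output of Horner's algorithm, and put

$$S=\sum_{i=0}^n|a_ix^i|,\qquad \operatorname{cond}_1(P,x)=\frac{S}{|P(x)|}.$$

Their main theorem states that, with probability at least $1-\lambda$, the relative error is at most $\operatorname{cond}_1(P,x)$ times

$$B_{\rm AH}=\sqrt{u\big((1+u)^{4n}-1\big)\ln(2/\lambda)}.\tag{1}$$

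Our aim is to find the smallest factor that can replace (1).

Section 2 describes the arithmetic, including its exponent range. Section 3 studies a monomial on which round to nearest loses every digit, and which turns out to be the asymptotically worst input for SR.

Section 4 reviews the known bounds and gives our first contribution, Theorem 1. It replaces (1) by $s/(1-s)$, where

$$s=u\sqrt{N\ln(2/\lambda)},\qquad N=\min\Big\{n,\ 1+\frac{E\ln2}{|\ln|x||},\ \frac{E\ln2+3}{u}\Big\}.\tag{2}$$

The degree disappears because the rounding errors are weighted by powers of $x$, while the intermediate values have a bounded range. Only a limited window of multiplications can therefore affect the result.

Section 5 contains our second contribution, the optimal constants. For $nu\ll1$, the factor $u\sqrt{n\ln(2/\lambda)}$ has the best possible constant. For $nu\gg1$, under a condition on the exponent range, the best factor is asymptotic to

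$$z_\lambda\sqrt{\frac{1-\ln2}{2}\;u\,\min\Big\{\frac{nu}{2\ln2},\,E\Big\}},$$

where $\mathbb P(|\mathcal N|>z_\lambda)=\lambda$ for a standard Gaussian variable $\mathcal N$. All lower bounds are attained by actual floating-point inputs.

## 2. Background

### 2.1 Floating-point arithmetic

We consider a binary format of precision $p\ge2$ and write $u=2^{1-p}$, as in [1]. The smallest positive normal number is a power of two $\omega\le1/2$. The overflow threshold is $\Omega=2^E\omega\ge2$, so that $E$ is the number of normal binades $[2^e,2^{e+1})$. The pair $(u,E)$ equals $(2^{-23},254)$ in binary32 and $(2^{-52},2046)$ in binary64.

The spacing at a real number $y$ is $\epsilon(y)=u\max\{\omega,2^{\lfloor\log_2|y|\rfloor}\}$, with $\epsilon(0)=u\omega$. Hence

$$\epsilon(y)\le u\max\{\omega,|y|\},\qquad\text{and}\qquad\epsilon(y)\le u\Omega/2\ \text{ if }|y|<\Omega.\tag{3}$$

Let $\overline{\mathcal F}$ be the set of $y$ that are integer multiples of $\epsilon(y)$. The floating-point numbers, subnormals included, form the set $\mathcal F=\overline{\mathcal F}\cap(-\Omega,\Omega)$. We round to $\overline{\mathcal F}$, and we say that a computation *overflows* if a rounded value falls outside $\mathcal F$.

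We also allow $E=\infty$, meaning $\omega=0$ and $\Omega=\infty$. This is the usual model without underflow or overflow.

### 2.2 Stochastic arithmetic

We use the mode called SR-nearness in [1]. It leaves the elements of $\overline{\mathcal F}$ unchanged. Any other $y$ has two neighbours $y^-<y<y^+$ at distance $\epsilon(y)$ from each other. Then $\operatorname{SR}(y)=y^+$ with probability $(y-y^-)/\epsilon(y)$, and $\operatorname{SR}(y)=y^-$ otherwise. Each rounding uses fresh randomness.

Let $g(z)=\{z\}(1-\{z\})$, where $\{z\}$ is the fractional part of $z$. This function is even, $1$-periodic, $1$-Lipschitz and bounded by $1/4$. A direct computation [2, Section 3] gives

$$\mathbb E\operatorname{SR}(y)=y,\qquad\operatorname{Var}\operatorname{SR}(y)=\epsilon(y)^2\,g\big(y/\epsilon(y)\big).\tag{4}$$

**Lemma 1.** *For every $r\in\overline{\mathcal F}$, we have $\operatorname{Var}\operatorname{SR}(y)\le\epsilon(y)|y-r|$.*

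*Proof.* If $y\notin\overline{\mathcal F}$, the variance is $(y-y^-)(y^+-y)$. Since $r\notin(y^-,y^+)$, one factor is at most $|y-r|$. The other is at most $\epsilon(y)$. ∎

This is the SR counterpart of a classical fact, used for instance in [10]: the error of an addition rounded to nearest is at most the magnitude of either operand. For sums of ones, a relative variance that is bounded independently of the length is known from approximate counting [11].

## 3. Evaluating a monomial

Take $x=1-u/2$ and the monomial of degree $n$ with coefficient $\Omega/2$. Horner's algorithm multiplies by $x$ repeatedly. If the current value is $r=m2^e$, with $1<m\le2$ and $2^e\ge\omega$, then

$$rx=r-\frac m2\,u2^e.$$

**Round to nearest.** Since $m/2>1/2$, each step returns the predecessor of $r$. For $n=(E-1)/u$, the output is therefore $\omega$, whereas

$$P(x)\ge2^{E-1}\omega\exp\Big(-\frac{E-1}{2-u}\Big).$$

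In binary32, the output is less than $10^{-21}P(x)$. Yet the condition number is $1$, and there is neither underflow nor overflow.

**Stochastic rounding.** Each step now moves to the predecessor with probability $m/2$, and its relative variance is $u^2(2-m)/(4m)$. On average, $2/m$ steps are spent at each of the $1/u$ numbers of a binade. This suggests a relative variance per binade of

$$\frac u2\int_1^2\frac{2-m}{m^2}\,dm=\frac{1-\ln2}{2}\,u,$$

and there are only $E$ binades to cross. This count serves only as motivation. Section 5 proves that it gives the right value and that no other input is asymptotically worse.

## 4. Probabilistic bound

We first collect the probabilistic tools and review the existing results. We then prove the bound (2).

### 4.1 Probabilistic background

Our martingales have finite length and start at $0$. We write $\xi_j$ for the increments, $X=\sum_j\xi_j$ for the final value, and $v_j$ for the variance of $\xi_j$ conditional on the past. The *predictable variation* is $V=\sum_jv_j$, and $\mathbb EX^2=\mathbb EV$.

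**Lemma 2.** *Let $t>0$.*

1. *(Azuma–Hoeffding [13, Theorem 3.2.1].) If each $\xi_j$ lies in an interval determined by the past, whose length is at most a constant $b_j$, then*
$$\mathbb P(|X|\ge t)\le2\exp\Big(-\frac{2t^2}{\sum_jb_j^2}\Big).$$
2. *(Freedman [14], in the form of [15, Theorem 1.1].) If $|\xi_j|\le b$ and $V\le v$ for constants $b$ and $v$, then*
$$\mathbb P(|X|\ge t)\le2\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$

We also use the martingale central limit theorem [16, Corollary 3.1 and the remarks following it]. If, along a sequence of martingales, the increments are bounded by constants $b\to0$ and $V$ tends in probability to a constant $v$, then $X$ tends in law to $\sqrt v\,\mathcal N$. The standard device of completing the variance gives a version restricted to an event.

**Lemma 3.** *Consider a sequence of martingales with increments bounded by constants $b\to0$. For each of them, let $v\in[0,2]$ be a constant and $G$ an event on which $|V-v|\le\alpha$, where the constants $\alpha$ tend to $0$. Then, for fixed $z>0$,*

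$$\mathbb P(\sqrt v|\mathcal N|>z)-\mathbb P(G^c)-o(1)\le\mathbb P(G,\ |X|>z)\le\mathbb P(\sqrt v|\mathcal N|>z)+o(1).$$

*Proof.* By passing to subsequences, we may assume that $v\to v_\infty$. Stop the martingale just before the first step that would take its accumulated conditional variance above $v+\alpha$. Let $R$ be the variance still needed to reach $v+\alpha$. Append $q=\lceil b^{-2}\rceil$ increments $\pm\sqrt{R/q}$ with new independent fair signs.

The new martingale has increments $O(b)$ and predictable variation $v+\alpha$. Its final value $X'$ therefore tends in law to $\sqrt{v_\infty}\,\mathcal N$. On $G$, there is no stopping and $R\le2\alpha$, so $\mathbb E[(X'-X)^2\mathbf 1_G]\le2\alpha$. The limit law has no atom at $\pm z$, and both inequalities follow. ∎

### 4.2 Earlier bounds

The proof of (1) rescales the errors by powers of $x$ to obtain a martingale. Its increments are then bounded deterministically, which makes (1) exponentially large when $nu\gg1$. The general method of [3] recovers (1), and [4] extends it to SR with few random bits. The Bienaymé–Chebyshev inequality gives the alternative factor [2]

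$$B_{\rm BC}=\sqrt{\big((1+u^2)^{2n}-1\big)/\lambda}.\tag{5}$$

This is better for large $n$, but it is polynomial in $1/\lambda$. To our knowledge, (1) and (5) are the best published factors for Horner's algorithm. The survey [5] also lists a recent analysis of exponentiation [17], which we have not consulted, among the results of order $\sqrt n\,u$.

For summation, Hallman [8] and Hallman and Ipsen [9] avoid the exponential growth in $nu$ by bounding earlier errors probabilistically inside the increments. We implement this idea with a stopping time, and we keep the rescaling of [1]. The new ingredients are the window in Lemma 4 and the variance computation in Section 5.

### 4.3 Horner algorithm bound

**Model 1.** An input is *admissible* if $x,a_0,\dots,a_n\in\mathcal F$, the numbers $x$ and $a_n$ are nonzero, $|a_n|\ge\omega$ and $S\ge\omega$. The last two conditions hold whenever $a_n$ and $P(x)$ are in the normal range. Starting from $r_0=\widehat r_0=a_n$, define for $1\le i\le n$

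$$\begin{aligned}
r_{2i-1}&=r_{2i-2}\,x,&y_{2i-1}&=\widehat r_{2i-2}\,x,\\
r_{2i}&=r_{2i-1}+a_{n-i},\qquad&y_{2i}&=\widehat r_{2i-1}+a_{n-i},
\end{aligned}$$

with $\widehat r_j=\operatorname{SR}(y_j)$. Thus $r_{2n}=P(x)$ and $\widehat r_{2n}=\widehat P(x)$.

Replacing $x$ by $-x$ and $a_i$ by $(-1)^ia_i$ changes only the signs of intermediate values. We therefore assume $x>0$. For $0\le j\le2n$, put $d_j=n-\lceil j/2\rceil$ and

$$T_j=\frac{r_jx^{d_j}}S,\qquad Z_j=\frac{(\widehat r_j-r_j)x^{d_j}}S.$$

Each $ST_j$ is a partial sum of the terms of $P(x)$, so $|T_j|\le1$. Moreover $Z_{2n}=(\widehat P(x)-P(x))/S$, and the recurrences give

$$\frac{y_jx^{d_j}}S=T_j+Z_{j-1},\qquad Z_j-Z_{j-1}=\frac{(\widehat r_j-y_j)x^{d_j}}S.\tag{6}$$

Let $h=|\ln x|$ and $\nu=1+E\ln2/h$, with $\nu=\infty$ if $x=1$. The floating-point neighbours of $1$ are $1-u/2$ and $1+u$. Hence

$$x\ne1\quad\Longrightarrow\quad h\ge u/2\quad\text{and}\quad\nu\le1+2E\ln2/u.\tag{7}$$

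We measure the two ends of the exponent range at iteration $i$ by

$$U_i=\frac{\omega x^{n-i}}S,\qquad w_i=\min\Big\{1,\frac{\Omega x^{n-i}}{2S}\Big\}.$$

The *window* is $I=\{1\le i\le n:w_i=1\}$. It is an interval of integers.

**Lemma 4.** *We have $U_i\le1$ and $|I|\le\sum_iw_i^2\le\min\{n,\nu\}$. If $x\ne1$, then $\sum_iU_i^2$ and $\sum_{i\notin I}w_i^2$ are both at most $1+1/u$.*

*Proof.* If $x\le1$, then $S\ge\omega$ gives $U_i\le\exp(-h(n-i))$. If $x>1$, then $S\ge\omega x^n$ gives $U_i\le\exp(-hi)$. Clearly $|I|\le\sum_iw_i^2\le n$. When $\nu$ is finite, $w_i=\min\{1,2^{E-1}U_i\}$, so

$$\sum_iw_i^2\le1+\int_0^\infty\min\{1,4^{E-1}\exp(-2hz)\}\,dz=1+\frac{(E-1)\ln2+1/2}{h}\le\nu.$$

The last two sums are geometric, with terms at most $1$. By (7), each is at most $1/(1-\exp(-2h))\le1+1/(2h)\le1+1/u$. ∎

Fix $t>0$. Call step $j$ *active* if $|Z_{l-1}|\le t$ and $|y_l|<\Omega$ for all $1\le l\le j$. This is decided before the $j$-th rounding. Set $\xi_j=Z_j-Z_{j-1}$ if step $j$ is active, and $\xi_j=0$ otherwise. From now on, $X$, $v_j$ and $V$ refer to these increments, and $G$ is the event that all steps are active.

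**Lemma 5.** *The $\xi_j$ are martingale increments, and the following hold.*

1. *For $j\in\{2i-1,2i\}$, the increment $\xi_j$ lies in an interval that is determined by the past, contains $0$, and has length at most $u(1+t)w_i$.*
2. *The multiplications satisfy $v_{2i-1}\le u^2(1+t)^2w_i^2/4$, and $v_{2i-1}=0$ if $x=1$. The additions satisfy $\sum_iv_{2i}\le u(1+t)$.*
3. *On $G$, we have $X=Z_{2n}$. If $G$ fails and there is no overflow, then $|X|>t$.*

*Proof.* The martingale property follows from (4) and (6). At an active step, the possible values of $\xi_j$ span an interval of length at most $\epsilon(y_j)x^{n-i}/S$. By (3), (6) and $U_i\le1$,

$$\frac{\epsilon(y_j)x^{n-i}}S\le u\max\{U_i,|T_j+Z_{j-1}|\}\le u(1+t).\tag{8}$$

By (3), this length is also at most $u\Omega x^{n-i}/(2S)$. This proves part 1, and (4) then gives the bound on $v_{2i-1}$. Multiplication by $1$ is exact.

For an addition, Lemma 1 with $r=\widehat r_{2i-1}$ and (8) give

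$$v_{2i}\le u(1+t)\,|a_{n-i}|x^{n-i}/S.$$

Summing over $i$ proves part 2.

On $G$, the sum $X$ telescopes to $Z_{2n}$. If there is no overflow, then $|y_l|<\Omega$ for all $l$. In that case, a first inactive step $j$ satisfies $|Z_{j-1}|>t$, and $X=Z_{j-1}$. ∎

These estimates give our first main result.

**Theorem 1.** *Consider an admissible input with $P(x)\ne0$, and let $0<\lambda<1$. Define $N$ and $s=u\sqrt{N\ln(2/\lambda)}$ by (2), and suppose that $s<1$. With probability at least $1-\lambda$, either the evaluation overflows or*

$$\frac{|\widehat P(x)-P(x)|}{|P(x)|}\le\operatorname{cond}_1(P,x)\,\frac{s}{1-s}.\tag{9}$$

*In particular, $s\le\sqrt{(E\ln2+3)\,u\ln(2/\lambda)}$ for every degree and every $x$. The form $|\widehat P(x)-P(x)|\le Ss/(1-s)$ of (9) also holds when $P(x)=0$.*

*Proof.* Take $t=s/(1-s)$, so that $t/(1+t)=s$. By Lemma 5(3), it suffices to show that

$$\mathbb P(|X|>t)\le2\exp\Big(-\frac{s^2}{u^2N}\Big)=\lambda.$$

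By Lemmas 4 and 5(1), the squared interval lengths sum to at most $2u^2(1+t)^2\min\{n,\nu\}$. The Azuma–Hoeffding inequality gives

$$\mathbb P(|X|>t)\le2\exp\Big(-\frac{s^2}{u^2\min\{n,\nu\}}\Big).$$

This covers the first two terms in the definition of $N$.

For the third term, Lemmas 4 and 5(2) together with (7) give, whether or not $x=1$,

$$V\le v:=u(1+t)^2\Big(1+\frac u4+\frac{E\ln2}2\Big).$$

The increments are bounded by $b=u(1+t)$. Since $u\le1/2$,

$$2v+\frac{2bt}3\le u(1+t)^2\Big(2+\frac u2+E\ln2+\frac23\Big)\le u(1+t)^2(E\ln2+3).$$

Freedman's inequality now yields $\mathbb P(|X|>t)\le2\exp\big(-s^2/(u(E\ln2+3))\big)$. ∎

**Remark 1.** The new factor is smaller than either earlier factor whenever that factor is at most $1/2$. Indeed, $B_{\rm AH}\ge2u\sqrt{n\ln(2/\lambda)}\ge2s$. Also $B_{\rm BC}\ge u\sqrt{2n/\lambda}$ and $\lambda\ln(2/\lambda)\le0.74$, so $s\le0.61B_{\rm BC}$. The comparison holds even for $E=\infty$, where overflow is impossible and $N=n$.

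Away from $|x|=1$, the bound stops growing at small degrees. For example, $N\le E+1$ when $|x|\le1/2$ or $|x|\ge2$.

## 5. Optimality

Fix $\lambda\in(0,1)$. Let $Q(n)$ be the infimum of the numbers $q$ such that

$$\mathbb P\big(\text{no overflow and }|\widehat P(x)-P(x)|>qS\big)\le\lambda$$

for every admissible input of degree at most $n$. Thus $Q(n)$ is the best factor that can multiply $\operatorname{cond}_1(P,x)$. We allow $n=\infty$, which places no restriction on the degree.

### 5.1 Variance of a long evaluation

If $0<h\le1/2$, then $x\in(1/2,2)$, so $x=1+ku$ where $2k$ is a nonzero integer. Define

$$c_k=\frac1{\ln2}\int_1^2\frac{g(km)}{m^3}\,dm,\qquad c_*=\frac{1-\ln2}{4\ln2}.$$

We will see that $c_ku^2$ is the mean relative variance of a multiplication by $x$. The mean is taken under the logarithmic law of significands, a classical model in rounding error analysis [12]. Here this law is derived from the recurrence rather than assumed.

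**Lemma 6.** *If $2k$ is a nonzero integer, then $c_k\le c_*$, with equality for $|k|=1/2$.*

*Proof.* Since $g$ is even, we may take $k>0$. For $k=1/2$,

$$c_k\ln2=\int_1^2\Big(\frac1{2m^2}-\frac1{4m}\Big)dm=\frac{1-\ln2}4>0.0767.$$

For $k\ge1$, we use the Bernoulli polynomials $B_2(z)=z^2-z+\frac16$ and $B_3(z)=z(z-\frac12)(z-1)$. We have $g(z)=\frac16-B_2(\{z\})$ and $B_3'=3B_2$. On $[0,1]$, $|B_3|\le\sqrt3/36$. The continuous function $B_3(\{km\})$ vanishes at $m=1$ and $m=2$. Integration by parts gives

$$c_k\ln2=\frac1{16}-\frac1k\int_1^2\frac{B_3(\{km\})}{m^4}\,dm\le\frac1{16}+\frac{\sqrt3}{36}\cdot\frac7{24}<0.0766.\qquad∎$$

The coefficients could be chosen to hold the significands where the variance is largest. The next lemma shows that this can change the total variance only by $O(u)$.

**Lemma 7.** *Suppose that $0<h\le1/2$ and $t\le1$. On the event $G$,*

$$V=c_ku^2\sum_{i\in I}T_{2i-1}^2+O\big(u+u|I|h(t+h)\big),\tag{10}$$

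*where the implied constant is absolute.*

*Proof.* We use $u\le2h$ and $1/2\le|k|\le2h/u$ throughout. By Lemmas 4 and 5, the additions and the multiplications outside $I$ contribute $O(u)$ to $V$.

Cut $I$ into blocks of $L=\lceil\ln2/h\rceil$ consecutive indices, leaving fewer than $L$ indices over. Since $u^2L=O(u)$, the leftover indices contribute $O(u)$ to both sides of (10).

Fix a block $B$. Let $T$ be the value of $T_{2i-1}$ at its first index, and put

$$\eta=t+\sum_{i\in B}\frac{|a_{n-i}|x^{n-i}}S\le2,\qquad W_i=T_{2i-1}+Z_{2i-2}=\frac{\widehat r_{2i-2}\,x^{n-i+1}}S.$$

For $i\in B$, both $W_i$ and $T_{2i-1}$ are within $\eta$ of $T$. By (4) and (8),

$$v_{2i-1}\le\tfrac14u^2\max\{W_i^2,U_i^2\}.\tag{11}$$

We claim that

$$\sum_{i\in B}v_{2i-1}=c_ku^2LT^2+O\Big(u(\eta+h)+u^2\sum_{i\in B}U_i^2\Big).\tag{12}$$

If $|T|\le2\eta$, then (11) shows that the left side and the main term are both of the size of the remainder. Assume therefore that $|T|>2\eta$, so that $W_i/T\in[1/2,3/2]$.

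Define the $1$-periodic function

$$f(\tau)=g\big(k2^{\{\tau\}}\big)\,4^{-\{\tau\}}.$$

It takes values in $[0,1/4]$, has mean $c_k$, and is $2|k|$-Lipschitz between consecutive integers. Its total variation over a period is thus $O(|k|)$. The points

$$\tau_i=\log_2\frac{|T|S}{x^{n-i+1}},\qquad i\in B,$$

form an arithmetic progression of step $\pm h/\ln2$, which covers one period up to one step. Comparing a Riemann sum with its integral gives

$$\sum_{i\in B}f(\tau_i)=c_kL+O(|k|).\tag{13}$$

We next compare $v_{2i-1}$ with $u^2T^2f(\tau_i)$. We have

$$\big|\log_2|\widehat r_{2i-2}|-\tau_i\big|=|\log_2(W_i/T)|\le3\eta/|T|.\tag{14}$$

Hence $\log_2|\widehat r_{2i-2}|$ and $\log_2|y_{2i-1}|$ are both within $\delta=3\eta/|T|+2h$ of $\tau_i$. There are three kinds of indices.

*Indices near a binade boundary.* There are $O(\delta/h)$ indices for which $\tau_i$ is within $\delta$ of an integer. For each of them, the two quantities differ by $O(u^2T^2+u^2U_i^2)$, by (11). Since $T^2\delta\le3\eta+2h$, the total fits in the remainder of (12).

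For every other index, $|\widehat r_{2i-2}|$ and $|y_{2i-1}|$ lie in a common interval $(2^e,2^{e+1})$.

*Subnormal indices.* If $2^e<\omega$, then $|W_i|\le U_i$ and $|T|\le2U_i$. Both quantities are $O(u^2U_i^2)$.

*Normal indices.* If $2^e\ge\omega$, write $|\widehat r_{2i-2}|=m2^e$. Then $|y_{2i-1}|/\epsilon(y_{2i-1})=m/u+km$, and $m/u$ is an integer. Equation (4) gives the exact expression

$$v_{2i-1}=\frac{x^{2(n-i)}}{S^2}\,u^24^eg(km)=u^2x^{-2}W_i^2\,f\big(\log_2|\widehat r_{2i-2}|\big).$$

Now $x^{-2}=1+O(h)$ and $W_i^2=T^2+O(\eta)$. With (14) and the Lipschitz bound on $f$, we obtain

$$v_{2i-1}=u^2T^2f(\tau_i)+O\big(u^2(h+|k|\eta)\big).$$

Over at most $L$ indices, these errors sum to $O(u(h+\eta))$.

The three cases and (13) prove (12), because $u^2|k|=O(uh)$. Replacing $LT^2$ in (12) by $\sum_{i\in B}T_{2i-1}^2$ costs another $O(u\eta)$.

Finally, we sum over the blocks, of which there are at most $|I|h/\ln2$. The quantities $\eta-t$ sum to at most $1$, and $u^2\sum_iU_i^2=O(u)$ by Lemma 4. This proves (10). ∎

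### 5.2 Large degrees

We can now identify the worst case. Limits are taken along a sequence of formats and degree bounds, with $\lambda$ fixed.

**Theorem 2.** *Let $M=\min\{nu,E\}$ and*

$$\sigma^2=\frac{1-\ln2}2\;u\,\min\Big\{\frac{nu}{2\ln2},\,E\Big\}.$$

*Suppose that $M\to\infty$.*

1. *If $uM\to0$, then $\liminf Q(n)/\sigma\ge z_\lambda$.*
2. *If $E^2u/M\to0$, then $Q(n)/\sigma\to z_\lambda$.*

*In particular, if $E\to\infty$ and $Eu\to0$, then*

$$Q(\infty)\sim z_\lambda\sqrt{\frac{1-\ln2}2\,Eu}.$$

*Proof.* Note that $\sigma^2=c_*u^2\min\{n,2E\ln2/u\}$ has the order of $uM$. For $t\le1$, the increments $\xi_j/\sigma$ are bounded by $2u/\sigma$, which tends to $0$ in both parts.

*Part 1.* Here $u\to0$ and $\sigma\to0$. Take $x=1-u/2$, so that $k=-1/2$ and $h\sim u/2$. Consider the monomial with coefficient $\Omega/2$ and degree

$$n'=\min\{n,\lfloor(E-1)\ln2/h\rfloor\}.$$

If $E=\infty$, take coefficient $1$ and $n'=n$ instead. This input is admissible. It never overflows, since the computed values are nonnegative and nonincreasing. All $T_j$ equal $1$, and $I=\{1,\dots,n'\}$. Moreover $c_*u^2n'\sim\sigma^2$ and $n'h=O(M)$.

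Choose $t=\sqrt\sigma$. Lemma 5(2) gives $V=O(\sigma^2)$. By Lemma 5(3) and Chebyshev's inequality,

$$\mathbb P(G^c)\le\mathbb P(|X|>t)\to0.$$

On $G$, Lemmas 6 and 7 give

$$V=c_*u^2n'+O\big(u+uM(t+h)\big)=\sigma^2(1+o(1)).$$

By Lemma 3, $\mathbb P(|Z_{2n'}|>z\sigma)\to\mathbb P(|\mathcal N|>z)$. This limit exceeds $\lambda$ for every $0<z<z_\lambda$, which proves part 1.

*Part 2.* Since $M\le E$, we have $uM\le uE\le E^2u/M\to0$. Thus part 1 applies, and only the upper bound remains.

Fix $z>z_\lambda$ and take any sequence of admissible inputs of degrees at most $n$. Write $Z$ for the final error divided by $S$. Choose $t=\sqrt{\sigma M/E}$. The hypothesis says that $\sigma=o(M/E)$, so

$$\sigma=o(t),\qquad Et=o(M),\qquad t\to0.$$

By Lemmas 4 and 5 and by (7), $V=O(\sigma^2)$. Chebyshev's inequality gives $\mathbb P(|X|>t)\to0$, and Lemma 5(3) then gives

$$\mathbb P(\text{no overflow},\ |Z|>z\sigma)\le\mathbb P(G,\ |X|>z\sigma)+o(1).\tag{15}$$

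By passing to subsequences, it suffices to treat two cases.

Suppose first that $x=1$ or $h\ge Eu/\sqrt M$. In the latter case $\nu\le1+\sqrt M/u$. Either way, Lemmas 4 and 5 give $V=O(u\sqrt M)=o(\sigma^2)$. The right side of (15) tends to $0$ by Chebyshev's inequality.

Suppose next that $0<h<Eu/\sqrt M$. Then $h\to0$ and $|I|h\le\nu h=O(E)$. The remainder in (10) is

$$O\Big(u\Big(1+Et+\frac{E^2u}{\sqrt M}\Big)\Big)=o(uM)=o(\sigma^2).$$

The main term in (10) is deterministic. By Lemmas 4 and 6 and by (7), it is at most

$$c_*u^2\min\{n,\ 1+2E\ln2/u\}=\sigma^2(1+o(1)).$$

Lemma 3 now bounds the right side of (15) by $\mathbb P(|\mathcal N|>z)+o(1)$.

In both cases, the left side of (15) is eventually below $\lambda$. The sequence of inputs was arbitrary, so $\limsup Q(n)/\sigma\le z_\lambda$. The last assertion is the case $n=\infty$, where $M=E$. ∎

### 5.3 Small degrees

When $nu\ll1$, an input can keep every significand near $1$ and every rounding probability near $1/2$. The optimal constant is then larger.

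**Theorem 3.** *If $n\to\infty$ and $nu\to0$, then*

$$z_\lambda\le\liminf\frac{Q(n)}{u\sqrt{n/2}}\le\limsup\frac{Q(n)}{u\sqrt{n/2}}\le\sqrt{2\ln(2/\lambda)}.$$

*Proof.* The upper bound follows from Theorem 1. For the lower bound, choose powers of two $k\to\infty$ with $k^2nu\to0$, and take

$$x=1+ku,\qquad a_n=1+\frac1{2k},\qquad a_0=\dots=a_{n-1}=\frac u2.$$

This input is eventually admissible. While the values remain in $[1,2)$, a rounded multiplication adds between $0$ and $2ku$, and a rounded addition adds $0$ or $u$. By induction, all $y_j$ and $\widehat r_j$ lie in

$$[a_n,\ a_n+(2k+1)nu]\subset[1,2).$$

In particular, there is no overflow.

By (4), each addition has variance $u^2/4$. A multiplication with operand $r$ has variance $u^2g(kr)$, where $kr=k+\frac12+O(k^2nu)$. This variance is therefore $u^2(1/4+o(1))$, uniformly over the steps. Also $x^n\to1$ and $S\to1$.

Thus the martingale $(Z_j)$ has increments $O(u)$ and predictable variation $(1+o(1))nu^2/2$. By the central limit theorem, $Z_{2n}/(u\sqrt{n/2})$ tends in law to $\mathcal N$, which gives the lower bound. ∎

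Since $z_\lambda\sim\sqrt{2\ln(2/\lambda)}$ as $\lambda\to0$, Theorem 1 becomes false if $s$ is multiplied by any absolute constant smaller than $1$.

**Remark 2.** For fixed $\lambda$, whenever $n\to\infty$ and $uM\to0$, we have

$$Q(n)=\Theta\big(\min\{\sqrt n\,u,\sqrt{Eu}\}\big).$$

The upper bound is Theorem 1. For the lower bound, pass to a subsequence on which $M$ tends to infinity or stays bounded. The first case is Theorem 2(1).

In the second case, take $x=1$, degree $n'=\min\{n,1/(2u)\}$, leading coefficient $1$, and all other coefficients equal to $u/2$. Then $S\le5/4$, and the error is a sum of $n'$ independent terms $\pm u/2$ with fair signs. Its quantiles have order $u\sqrt{n'}$, which is at least a constant times $\sqrt{uM}$.

For $E=\infty$, the growth in $\sqrt n\,u$ therefore persists as long as $nu^2\to0$. The finite exponent range is essential to a bound that does not depend on the degree.

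### 5.4 Numerical comparison

Table 1 compares the three factors. Its entries are values of the formulas, not measured errors.

**Table 1.** Factors multiplying $\operatorname{cond}_1(P,x)$ in binary32, for $\lambda=0.01$ and arbitrary $x$.

| $n$ | $B_{\rm AH}$ [1] | $B_{\rm BC}$ [2] | Theorem 1 |
|---|---|---|---|
| $10^3$ | $1.7\cdot10^{-5}$ | $5.3\cdot10^{-5}$ | $8.7\cdot10^{-6}$ |
| $10^6$ | $6.2\cdot10^{-4}$ | $1.7\cdot10^{-3}$ | $2.7\cdot10^{-4}$ |
| $10^8$ | $1.8\cdot10^{7}$ | $1.7\cdot10^{-2}$ | $2.8\cdot10^{-3}$ |
| $10^{10}$ | $>10^{1000}$ | $0.17$ | $1.1\cdot10^{-2}$ |
| $10^{12}$ | $>10^{1000}$ | $1.7$ | $1.1\cdot10^{-2}$ |

For these parameters, the asymptotic formula for $Q(\infty)$ evaluates to $5.6\cdot10^{-3}$, about half of the explicit bound. On the monomial of Section 3, SR is accurate to $1.1\%$ with probability at least $0.99$, whereas round to nearest is wrong by a factor of more than $10^{21}$.

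## 6. Conclusion

Under stochastic rounding and without overflow, the worst-case relative error of Horner's algorithm has order $\min\{\sqrt n\,u,\sqrt{Eu}\}$ times the condition number. We proved an explicit bound of this order whose constant is optimal for small degrees. For large degrees, we found the exact asymptotic quantile and showed that a monomial evaluated at the predecessor of $1$ attains it.

The exact quantile at fixed $\lambda$ remains open when $M=\min\{nu,E\}$ stays bounded, and when $E^2u/M$ does not tend to $0$. It would also be useful to extend the analysis to SR with a limited number of random bits.
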